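# Worst-Case Complexity and a Square-Root Speedup for Nonconvex Support Vector Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its nonconvex range, Extended ν-SVC is trained by solving a sequence of linear programs (LPs). Takeda proved that her modified algorithm stops after finitely many LPs, and that it stops at a local minimizer if the last solution is unique and nondegenerate. For problems with positive optimal value, we bound the worst-case number of LPs from above and below in terms of the sample size $m$, the dimension $n$ and ν. For fixed $n\ge2$, this number is $\Theta(m^{\lceil n/2\rceil})$ when $\nu m$ is bounded, and lies between $\Omega(m^{n-1})$ and $O(m^{n+1})$ when $\nu\in(0,1)$ is fixed. If $\bar m$ distinct examples may be repeated freely, it is $\Theta(\bar m^{n+1})$ for fixed $n\ge3$ and rational $\nu\in(0,1)$. We also give a randomized algorithm whose expected number of LPs is $O(n)$ times the square root of our upper bound. It always returns a strictly locally optimal weight vector, with no uniqueness or nondegeneracy assumption.

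**Key words.** extended ν-SVM, conditional value-at-risk, local minimizer, iteration complexity, random sampling

## 1 Introduction

Extended ν-SVC, due to Perez-Cruz et al. [8], enlarges the range of the parameter of ν-support vector classification at the price of a nonconvex constraint. Gotoh and Takeda [7] reached the same model by minimizing the conditional value-at-risk [9] of the signed distances to the classifying hyperplane.

Takeda [12] modified the successive LP method of [8] and proved two properties: the method is finite, and its output is a local minimizer provided it is a unique and nondegenerate LP solution. Takeda and Sugiyama [13] continued this analysis and added a global cutting plane method. Barbero et al. [4] gave a geometric interpretation and an algorithm that is faster in experiments. We know of no worst-case bound for the method of [12] other than the number of basic solutions, and of no result showing how close to that number it can come.

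This paper quantifies the first property, removes the proviso from the second, and reduces the worst-case cost to roughly its square root. Throughout, the optimal value is assumed positive, which is the only case where nonconvexity matters. Propositions 1–4 are uniform in the dimension. Table 1 lists their consequences in fixed dimension.

**Table 1.** Worst-case number of LPs for fixed $n\ge2$

| Setting | Algorithm of [12] | New algorithm (expected) |
|---|---|---|
| $\nu m$ bounded | $\Theta(m^{\lceil n/2\rceil})$ | $O(m^{\lceil n/2\rceil/2})$ |
| $\nu\in(0,1)$ fixed | $\Omega(m^{n-1})$, $O(m^{n+1})$ | $O(m^{(n+1)/2})$ |
| $\bar m$ distinct examples, any multiplicities, $n\ge3$, rational $\nu\in(0,1)$ | $\Theta(\bar m^{n+1})$ | $O(\bar m^{(n+1)/2})$ |

Several ideas are borrowed. The upper bounds turn the counting arguments of Clarkson and Shor [6] and Seidel [11] into a sampler, and follow Aldous [1] in starting local search from the best sample. The lower bounds use a polytope with a large planar shadow. Such shadows were constructed by Amenta and Ziegler [2], and for duals of zonotopes by Rörig et al. [10], whose zigzag arrangement also appears below. Bach et al. [3] forced the active-set method along a parabolic shadow by a small linear term. Approximating a quadratic by repeated folding is an idea of Ben-Tal and Nemirovski [5] and Yarotsky [14].

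Those results do not bound the iteration of [12], which solves a whole LP at each step and whose objective sees only about $\nu m$ examples at a time. The main new constructions are a fold that respects this limit (Lemma 6) and the use of the two class thresholds as additional folding variables, which gives the exact exponents in Table 1.

## 2 Nonconvex Problem and Its Basic Solutions

Let $(v_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i\in M=\{1,\dots,m\}$, be the training examples, with $n\ge2$. The $v_i$ are the attribute vectors, or come from a factorization of the kernel matrix. Let $M_+$ and $M_-$ be the two classes, and let $\bar m$ be the number of distinct examples. Put $K=\nu m/2$ and $[t]^+=\max\{t,0\}$. Problem (4) of [12], with $\beta=1-\nu$, is

$$
\begin{array}{ll}
\displaystyle\min_{w,b,\alpha,z} & \displaystyle\alpha+\frac1{2K}\sum_{i\in M}z_i\\
\text{subject to} & z_i+y_i(\langle w,v_i\rangle+b)+\alpha\ge0,\quad z_i\ge0,\quad i\in M,\\
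& \|w\|=1 .
\end{array}\tag{1}
$$

For a list $A=(a_1,\dots,a_l)$ with $l\ge K$, define

$$
S_K(A)=\min_t\Big\{Kt+\sum_i[a_i-t]^+\Big\}=\max\Big\{\sum_i\lambda_ia_i:\ 0\le\lambda_i\le1,\ \sum_i\lambda_i=K\Big\}.
$$

This is the sum of the $K$ largest members, the last one counted fractionally. Write $u_i=-y_iv_i$, $t_\pm=\alpha\pm b$ and $\xi=(w,t_+,t_-)\in\mathbb R^{n+2}$, and introduce the linear forms $a_i(\xi)=\langle u_i,w\rangle-t_{y_i}$. The best choice of $z$ is $z_i=[a_i(\xi)]^+$, which leaves the objective

$$
H(\xi)=\frac1{2K}\Big(Kt_++Kt_-+\sum_{i\in M}[a_i(\xi)]^+\Big).
$$

Minimizing over $t_\pm$ reduces (1) to the minimization, on the unit sphere, of

$$
h(w)=\frac1{2K}\Big(S_K\big(\langle u_i,w\rangle:i\in M_+\big)+S_K\big(\langle u_i,w\rangle:i\in M_-\big)\Big).\tag{2}
$$

The function $h$ is convex, piecewise linear and positively homogeneous, and is evaluated by sorting. Our standing assumption is

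**(A)** $0<K\le\min\{|M_+|,|M_-|\}$, and the optimal value of (1) is positive.

The first condition is the admissible range of ν in [12]. If the optimal value is negative, (1) reduces to a convex problem [12]. If it is zero, a global minimizer is found by $2n$ LPs, each minimizing $h$ with one coordinate fixed at $1$ or $-1$.

We call the method of [12] the *modified algorithm*. Given a unit vector $w_k$, it computes a basic optimal solution of

$$
\text{Problem (1) with }\|w\|=1\text{ replaced by }\langle w_k,w\rangle=1.\tag{3}
$$

The weight vector $\bar w$ of this solution minimizes $h$ on the hyperplane $\langle w_k,w\rangle=1$. The method stops if $\bar w=w_k$, and otherwise sets $w_{k+1}=\bar w/\|\bar w\|$.

The following criterion is an elementary fact of concave minimization. We include its proof.

**Lemma 1.** *Assume (A), and let $\|w\|=1$. If $w'\ne w$ satisfies $\langle w,w'\rangle=1$ and $h(w')\le h(w)$, then $h(w'/\|w'\|)<h(w)$. If there is no such $w'$, then $w$ is a strict local minimizer of $h$ on the sphere.*

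*Proof.* The first claim follows from $\|w'\|>1$ and $h(w')>0$. In the second case, $w$ is the unique minimizer of a convex piecewise linear function on the hyperplane. Hence there is $c>0$ with $h(w+\delta)\ge h(w)+c\|\delta\|$ for all $\delta\perp w$. Every unit vector near $w$ has the form $(w+\delta)/\sqrt{1+\|\delta\|^2}$ with small $\delta\perp w$. Its value is at least $h(w)+c\|\delta\|-O(\|\delta\|^2)$. ∎

Call a ray $\mathbb R_+\xi$ with $w\ne0$ a *candidate* if the forms $a_i$ vanishing at $\xi$ have rank $n+1$ and at most $\nu m$ indices have $a_i(\xi)>0$. Its *value* is $h(w)/\|w\|$.

**Lemma 2.** *Under (A), Problem (3) has a basic optimal solution, and every such solution spans a candidate.*

*Proof.* If all forms vanish at $\xi$, then $H(-\xi)=-H(\xi)$. By (A) this forces $w=0$, and then $\xi=0$. Thus the forms have rank $n+2$ and the feasible set of (3) contains no line. The objective is positive on it, so a basic optimal solution $(\xi,z)$ exists. It has $z_i=[a_i(\xi)]^+$.

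Suppose the forms vanishing at $\xi$ have rank at most $n$. Their common kernel then contains a direction $\delta\ne0$ that preserves $\langle w_k,w\rangle$. Along $\xi+\varepsilon\delta$, each $[a_i]^+$ is affine for small $|\varepsilon|$, so the solution is not a vertex. Since $\xi\ne0$, the rank is therefore exactly $n+1$.

Finally, if more than $K$ forms of one class were positive, a small increase of that class's threshold $t_\pm$ would decrease $H$. ∎

## 3 Sampled Extended ν-SVC Algorithm

Put $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor+1$, so that $n_1+n_2=n+1$. Define

$$
U_1=8\binom m{n_1}\Big(e\Big(1+\frac{\nu m}{n_2}\Big)\Big)^{n_2},\qquad U_2=2\binom{\bar m}{n+1},\qquad U=\min\{U_1,U_2\}.
$$

With $q=m/n$, $\kappa=1+\nu m/n$ and an absolute constant $C$, we have

$$
U_1\le C^n\,q^{\lceil n/2\rceil}\kappa^{\lfloor n/2\rfloor+1},\qquad U_2\le2(e\bar m/n)^{n+1}.\tag{4}
$$

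A *draw* is the following experiment.

If $U_2\le U_1$, choose $n+1$ of the $\bar m$ distinct forms uniformly at random. If they are independent, output one of the two rays of their kernel at random.

Otherwise, make the following independent choices:

- a uniformly random subset $I\subset M$ of size $n_1$;
- a subset $J\subset M$ containing each index independently with probability $p=n_2/(n_2+\nu m)$;
- vectors $c,d\in\mathbb R^{n+2}$ with independent entries uniform on $\{-n-2,\dots,n+2\}$.

Then output an optimal solution, if one exists, of the LP

$$
\max_\xi\ \langle c,\xi\rangle\quad\text{subject to}\quad a_i(\xi)=0\ (i\in I),\quad a_i(\xi)\le0\ (i\in J),\quad\langle d,\xi\rangle=1.\tag{5}
$$

**Lemma 3.** *Under (A), a draw outputs any given candidate with probability at least $1/U$.*

*Proof.* The case $U_2\le U_1$ is immediate. In the other case, fix a candidate $\xi^*$ and a set $B$ of $n+1$ indices whose forms are independent and vanish at $\xi^*$.

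A nonzero linear function of $c$ or of $d$ vanishes with probability at most $1/(2n+5)$. By symmetry, $\langle d,\xi^*\rangle>0$ with probability at least $\frac12(1-\frac1{2n+5})$. Fix such a $d$, and scale $\xi^*$ so that $\langle d,\xi^*\rangle=1$. The forms $a_i$, $i\in B$, together with $d$ are a basis, so

$$
c=\mu d+\sum_{i\in B}\mu_ia_i .
$$

If no $\mu_i$ vanishes, then one of $c$ and $-c$ has at most $n_1$ negative coefficients $\mu_i$. So, with probability at least $\frac12(1-\frac{n+1}{2n+5})$, there is a set $I^*\subset B$ of size $n_1$ such that $\mu_i>0$ on $B\setminus I^*$. The product of these two probabilities is at least $1/8$.

Fix such $c$, $d$ and $I^*$. Consider the event that $I=I^*$, that $B\setminus I^*\subset J$, and that $J$ contains no index with $a_i(\xi^*)>0$. Since $(1-p)^{\nu m}\ge e^{-n_2}$, its probability is at least

$$
\binom m{n_1}^{-1}p^{n_2}(1-p)^{\nu m}\ge\frac8{U_1}.
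$$

On this event $\xi^*$ is feasible for (5), and every feasible $\xi$ satisfies

$$
\langle c,\xi\rangle=\mu+\sum_{i\in B\setminus I^*}\mu_ia_i(\xi)\le\mu .
$$

Equality forces $a_i(\xi)=0$ for all $i\in B$, and hence $\xi=\xi^*$. So $\xi^*$ is the unique optimal solution. ∎

**Algorithm** *(Sampled Extended ν-SVC Algorithm)*

**Step 0.** Take any unit vector, and the normalized nonzero weight vectors produced by $\lceil\sqrt U\rceil$ independent draws. Let $w_0$ be the one with the smallest $h$. Set $k=0$.

**Step 1.** Find a basic optimal solution of (3), with weight vector $\bar w$. If $\bar w\ne w_k$, go to Step 3.

**Step 2.** Minimize and maximize each coordinate of $w$ over the optimal face of (3), taking basic solutions. If one of these $2n$ solutions has a weight vector other than $w_k$, call that vector $\bar w$. Otherwise stop and return the solution of Step 1.

**Step 3.** Set $w_{k+1}=\bar w/\|\bar w\|$, increase $k$ by one, and return to Step 1.

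By (A), $w$ is bounded on the optimal face. The LPs of Step 2 therefore have basic optimal solutions, and these are also basic optimal solutions of (3). The next two propositions give the guarantees for the old and the new algorithm.

**Proposition 1.** *Under (A), the modified algorithm solves at most $U+1$ LPs from any starting point.*

*Proof.* A draw outputs at most one ray, so Lemma 3 shows that there are at most $U$ candidates. By Lemmas 1 and 2, the iterates $w_1,w_2,\dots$ come from candidates of strictly decreasing value. ∎

**Proposition 2.** *Under (A), the sampled algorithm always terminates at a local minimizer of (1), whose weight vector is a strict local minimizer of $h$ on the sphere. The expected number of LPs is at most*

$$
(2n+2)\big(\sqrt U+1\big).
$$

*Proof.* Let $Y$ be the number of candidates with value less than $h(w_0)$. By Lemmas 1 and 2, Step 3 is executed at most $Y$ times. At termination, $w_k$ is the only minimizer of $h$ on its tangent hyperplane, so it is a strict local minimizer by Lemma 1. The returned point has objective value $h(w_k)$, while any feasible point of (1) with weight vector $w$ has value at least $h(w)$. The returned point is therefore a local minimizer of (1).

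Order the candidates by nondecreasing value. If $Y\ge j$, every draw missed the first $j$ candidates. By Lemma 3,

$$
\mathbb E\,Y=\sum_{j\ge1}\Pr(Y\ge j)\le\sum_{j\ge1}e^{-j/\sqrt U}\le\sqrt U .
$$

The number of LPs is at most $\lceil\sqrt U\rceil+(2n+1)(Y+1)$, and the bound follows. ∎

## 4 Worst-Case Results

Say that a training set *forces $T$ LPs* if it satisfies (A) and the modified algorithm solves at least $T$ LPs from every start in a set covering at least one fifth of the unit sphere, however ties in (3) are broken.

**Proposition 3.** *For every $\nu_0\in(0,1)$ there are $c_0,C_0>0$ with the following property. If $n\ge2$, $m\ge C_0n$ and $0<\nu\le\nu_0$, then some training set of $m$ examples in $\mathbb R^n$ forces*

$$
c_0^{\,n}\max\Big\{q^{\lfloor n/2\rfloor}\kappa^{\lceil n/2\rceil-1},\ (q/\kappa)^{\lceil n/2\rceil}\Big\}\quad\text{LPs}.
$$

**Proposition 4.** *Let $n\ge3$ and $\bar m\ge6n$, and let $\nu\in(0,1)$ be rational. Some training set in $\mathbb R^n$ with at most $\bar m$ distinct examples, suitably repeated, forces $(\bar m/(12n))^{n+1}$ LPs.*

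Up to factors $2^{O(n)}$, Proposition 4 matches (4), and so does Proposition 3 when $\nu m=O(n)$. The proofs have two parts. First we show that an accurate representation of a parabola makes the algorithm slow. Then we build such representations from few examples.

### 4.1 From a parabola to a slow run

Fix $K>0$ and $N\ge1$. An *$N$-model* consists of a full-dimensional polytope $X\subset\mathbb R^{n-1}$ and two lists $A_+,A_-$ of affine functions on $\mathbb R^{n-1}$, each with at least $K$ members. Points are written $x=(s,\zeta)$, and $s$ must range over exactly $[0,1]$ on $X$. We require that, for some $\lambda>0$ and some affine $\phi_0$, the function $\phi=\lambda(S_K(A_+)+S_K(A_-))+\phi_0$ satisfies

$$
\Big|\min_{\zeta:\,(s,\zeta)\in X}\phi(s,\zeta)-s^2\Big|\le N^{-2}\qquad(0\le s\le1).\tag{6}
$$

The *size* of the model is $|A_+|+|A_-|$ plus the number of inequalities describing $X$.

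**Lemma 4.** *An $N$-model of size at most $m$ yields a training set of $m$ examples in $\mathbb R^n$ that forces $N/5$ LPs for $\nu=2K/m$. Each distinct member of a list, and each inequality, contributes at most one distinct example.*

*Proof.* Put $\varepsilon=N^{-2}$, $\delta=3/N$ and $f(x)=\phi(x)/2-\delta s$. By (6) and continuity, there is a compact convex set $X'$ containing $X$ in its interior such that

$$
s\ge-1/N\quad\text{and}\quad f(x)\ge s^2/2-\delta s-\varepsilon\qquad\text{on }X'.\tag{7}
$$

Denote the coordinates of $w$ by $w^1,\dots,w^n$. Choose $\theta\in(0,1/2)$ so that

$$
\Omega=\{w:\ \|w\|=1,\ w^1\ge\theta,\ w^2\le-\theta\}
$$

covers at least one fifth of the sphere. For small $\eta>0$, let $\omega(x)=(1,\eta s,\eta^2\zeta)$, and let $\mathcal C$ be the set of positive multiples of points of $\omega(X')$. The constants in $O(\cdot)$ below depend only on the model, $X'$ and $\theta$.

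*The training set.* Multiply both lists by $K\lambda\eta^2$. Then add a common affine function to the members of $A_-$ so that $(S_K(A_+)+S_K(A_-))/(2K)=1+\eta^2f$. Each member now equals $\langle u,\omega(x)\rangle$ for a unique $u\in\mathbb R^n$, and so defines an example of the corresponding class. The function (2) of these examples, with the given $K$, is denoted by $h_0$. It satisfies $h_0(\omega(x))=1+\eta^2f(x)$.

Write the inequalities of $X$ as $\langle g_j,\omega(x)\rangle\le0$. Choose $\Gamma$ so that all members of $A_+$ are at least $-\Gamma$ on $X$. For each $j$, add a positive example with $u=\Lambda g_j-(\Gamma,0,\dots,0)$, where $\Lambda>0$. Repeat one of these until there are $m$ examples. The resulting function $h$ satisfies

$$
h\ge h_0\ \text{ everywhere},\qquad h=h_0\ \text{ on }\omega(X).\tag{8}
$$

Since $X$ is bounded and has interior points, the inequalities $\langle g_j,w\rangle\le0$ describe the cone generated by $\omega(X)$. The nonzero points of this cone are interior to $\mathcal C$. By compactness, $\max_j\langle g_j,w\rangle$ is bounded below by a positive constant on the unit vectors outside $\mathcal C$. Once $\eta$ is fixed, we may therefore take $\Lambda$ so large that $h\ge2/\theta$ on those vectors. On $\mathcal C$ we have $h\ge h_0>0$ when $\eta$ is small. Thus (A) holds.

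*One step.* Let $w_k$ be a unit vector in $\Omega\cup\mathcal C$. For small $\eta$, its first coordinate is at least $\theta$. The vector $\bar w$ maximizes $\langle w_k,w\rangle/h(w)$ over $w\neq0$. This ratio is at most $\theta/2$ outside $\mathcal C$, and at least $\theta-O(\eta)$ on $\omega(X)$. Hence $\bar w$ is a positive multiple of $\omega(\bar x)$ for some $\bar x=(\bar s,\bar\zeta)\in X'$. By (8),

$$
\frac{\langle w_k,\omega(\bar x)\rangle}{1+\eta^2f(\bar x)}\ \ge\ \frac{\langle w_k,\omega(x)\rangle}{1+\eta^2f(x)}\qquad\text{for all }x\in X.\tag{9}
$$

If $w_k\in\Omega$, take $x$ with $s=0$. Then (9) gives $\eta w_k^2\bar s\ge-O(\eta^2)$, so $\bar s\le1/N$ for small $\eta$. Also $\bar w\ne w_k$, because $\Omega$ and $\mathcal C$ are disjoint for small $\eta$.

Now suppose $w_k$ is a positive multiple of $\omega(s_k,\zeta_k)$, where $(s_k,\zeta_k)\in X'$ and $s_k\le1-\delta$. Up to a common factor, the ratio in (9) is $1+\eta^2(s_ks-f(x))+O(\eta^4)$, uniformly on $X'$. For small $\eta$, this gives

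$$
f(\bar x)-s_k\bar s\le f(x)-s_ks+\varepsilon/2\qquad\text{for all }x\in X.
$$

Take $s=s_k+\delta\in[0,1]$, and use (6) to choose $x$ with $f(x)\le s^2/2-\delta s+\varepsilon/2$. Together with (7), this yields $(\bar s-s)^2\le4\varepsilon$, that is,

$$
1/N\le\bar s-s_k\le5/N.\tag{10}
$$

*The run.* From any start in $\Omega$ we get $s_1\le1/N$. By (10), the algorithm cannot stop before $s_k>1-3/N$. The first such $k$ has $s_k\le(5k-4)/N$, and so $k>N/5$. ∎

### 4.2 Folding a parabola

A *hinge* is a function $[a]^+$ with $a$ affine, and $a$ is its *argument*. Let $\Delta(x)$ be the distance from $x\in\mathbb R$ to the nearest integer. For an integer $Q\ge1$, put

$$
\psi(t)=\sum_{j=1}^Q[t-j]^+,\qquad F(x,\sigma)=\psi(x+\sigma)+\psi(x-\sigma+1),
$$

$$
G(x,\sigma)=\psi(x+\sigma)+\psi(Q-x+\sigma)-Q\sigma+Qx-Q(Q-1)/2 .
$$

Let $\chi$ be the function of period one that equals $t(1-t)$ on $[0,1]$. It is even and nonnegative. Since $2\psi$ interpolates $t^2-t$ linearly at $0,1,\dots,Q+1$, we have

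$$
2\psi(t)=t^2-t+\chi(t)\qquad(0\le t\le Q+1).\tag{11}
$$

**Lemma 5.** *For $x\in[0,Q]$ and $\sigma\in[0,1/2]$, we have $F(x,\sigma)=G(x,\sigma)\ge x^2-\sigma^2$, with equality at $\sigma=\Delta(x)$.*

*Proof.* By (11), both $F+\sigma^2-x^2$ and $G+\sigma^2-x^2$ equal

$$
2\sigma^2-\sigma+\tfrac12\big(\chi(x+\sigma)+\chi(x-\sigma)\big).
$$

This expression is even and has period one in $x$, so we may assume $x\in[0,1/2]$. It then equals $(x-\sigma)(1-x-\sigma)$ if $\sigma\le x$, and $\sigma^2-x^2$ if $\sigma\ge x$. ∎

Thus one new variable and $2Q$ hinges reduce a square on $[0,Q]$ to a square on $[0,1/2]$. However, almost all these hinges can be positive at once, whereas $S_K$ adds only $K$ terms. The next lemma uses two new variables to cover a much longer interval, with only $O(Q)$ hinges positive at the minimizer.

For an integer $W\ge1$, consider the following tangents and chords of $x^2/Q$:

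$$
\tau_j(x)=\frac{x^2-(x-jQ)^2}Q,\qquad \ell_j(x)=\frac{x^2-(x-jQ)(x-(j+1)Q)}Q .
$$

They are affine in $x$. Define

$$
D(x,r,\sigma)=Qr-\frac{Q(Q-1)}2+\sum_{j=0}^W\psi\big(\tau_j(x)-r+Q\big)+\frac1{4Q^2}\sum_{j=0}^{W-1}F\big(2Q(\ell_j(x)-r),\sigma\big).
$$

This is an affine function plus at most $4WQ$ hinges.

**Lemma 6.** *For $x\in[0,WQ]$,*

$$
\min_{r\in\mathbb R,\ 0\le\sigma\le1/2}\Big\{D(x,r,\sigma)+\frac{\sigma^2}{4Q^2}\Big\}=x^2 .
$$

*There is a minimizer with $-1\le r\le W^2Q$ at which at most $8Q$ hinge arguments are nonnegative.*

*Proof.* Write $x=iQ+x'$ with an integer $0\le i<W$ and $x'\in[0,Q]$, and put $\rho=\ell_i(x)-r$. Then

$$
\ell_i(x)=i^2Q+(2i+1)x',\qquad\tau_i(x)=\ell_i(x)-x',\qquad\tau_{i+1}(x)=\ell_i(x)+x'-Q .
$$

Keep only the terms $j=i,i+1$ of the first sum in $D$, and the term $j=i$ of the second. The discarded terms are nonnegative, so

$$
D+\frac{\sigma^2}{4Q^2}\ \ge\ x^2-x'^2+G(x',\rho)+\frac{F(2Q\rho,\sigma)+\sigma^2}{4Q^2}.\tag{12}
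$$

For $\rho\in[0,1/2]$, two applications of Lemma 5 show that the right side is at least $x^2$. It equals $x^2$ at $\rho=\Delta(x')$, $\sigma=\Delta(2Q\rho)$.

Other values of $\rho$ give nothing smaller. The right derivative of $G(x',\cdot)$ is

$$
\#\{1\le j\le Q: j\le x'+\rho\}+\#\{1\le j\le Q: j\le Q-x'+\rho\}-Q .
$$

It is nonpositive for $\rho<0$. For $\rho\ge1/2$, it is at least $\lfloor x'+\frac12\rfloor+\lfloor Q-x'+\frac12\rfloor-Q\ge0$. Moreover, $F(2Q\rho,\sigma)$ is nondecreasing in $\rho$ and vanishes for $\rho\le0$.

It remains to examine the discarded terms at $\rho=\Delta(x')$. There we have $\rho\le\min\{1/2,\,x',\,Q-x'\}$. Note also that $\ell_i(x)\ge x^2/Q$.

- If $j\notin\{i,i+1\}$, then $\tau_j(x)\le\ell_i(x)-Q$. So $\psi$ is evaluated at a point at most $1/2$, and all its hinge arguments are negative.
- If $|j-i|\ge2$, then $\ell_j(x)\le\ell_i(x)-2Q$. All hinge arguments of the corresponding $F$ are negative.
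- We have $\ell_{i-1}(x)-r=\rho-2x'\le0$ and $\ell_{i+1}(x)-r=\rho-2(Q-x')\le0$. The corresponding terms $F$ vanish.

Hence (12) is an equality at this point. Nonnegative arguments occur only in two terms of the first sum and three of the second, which contain at most $8Q$ hinges. The bounds on $r$ follow from $0\le\ell_i(x)\le W^2Q$. ∎

We now compose these folds. Let $s_0=s,s_1,\dots,s_L$ be variables in $[0,1]$. Stage $j$ is of one of two kinds:

$$
\begin{array}{lll}
\text{simple:}&\Phi_j=F(Qs_{j-1},s_j/2)/Q^2,&R_j=2Q;\\[2pt]
\text{double:}&\Phi_j=D(WQs_{j-1},r_j,s_j/2)/(WQ)^2,&R_j=4WQ^2 .
\end{array}
$$

A double stage has the additional variable $r_j\in[-1,W^2Q]$. By Lemmas 5 and 6, minimizing $\Phi_j+s_j^2/R_j^2$ over the new variables gives $s_{j-1}^2$. Put

$$
\Phi=\sum_{j=1}^L(R_1\cdots R_{j-1})^{-2}\Phi_j,\qquad R=R_1\cdots R_L .
$$

Minimizing from the last stage backwards, over all variables except $s$, gives

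$$
\min\big\{\Phi+s_L^2/R^2\big\}=s^2.\tag{13}
$$

The remaining square $s_L^2$ can be supplied by one class, without a new variable.

**Lemma 7.** *For every $K>0$ and every integer $P\ge1$, there is a list $A$ of affine functions of $s$, with $K\le|A|\le\lceil K\rceil+P+1$, such that $|S_K(A)-s^2|\le P^{-2}$ on $[0,1]$.*

*Proof.* Consider the functions $2jt-j^2=t^2-(t-j)^2$ for all integers $j$. The sum of the $K$ largest is a convex function of the form $K(t^2+\pi(t))$, where $\pi$ has period one. If $t_0$ minimizes $\pi$, convexity on $[t_0,t_0+1]$ gives $0\le\pi(t)-\pi(t_0)\le1/4$.

The $\lceil K\rceil$ integers nearest to $t$ lie within distance $\lceil K\rceil/2$ of $t$. For $t\in[0,P]$ it is therefore enough to keep the integers in $[-\lceil K\rceil/2,\,P+\lceil K\rceil/2]$. Put $t=Ps$, subtract $\pi(t_0)$ from each member, and divide each member by $KP^2$. ∎

### 4.3 Proofs of the lower bounds

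*Proof of Proposition 3.* Let $K=\nu m/2$. We build two models. In both, $A_-$ is the list of Lemma 7 in the variable $s_L$, divided by $R^2$. It replaces the last term of (13) with error at most $N^{-2}$, where $N=PR$.

*First model, for $K\ge4n$.* Write $n-2=2B+\iota$ with $\iota\in\{0,1\}$. Use $B$ double stages and $\iota$ simple stages, with

$$
P=\Big\lfloor\frac{(1-\nu_0)m}{4n}\Big\rfloor,\qquad Q=\min\Big\{P,\Big\lfloor\frac K{4n}\Big\rfloor\Big\},\qquad W=\lfloor P/Q\rfloor .
$$

These integers are positive if $C_0$ is large. There are $n-1$ variables, and $X$ is the box of their ranges. Write $\Phi$ as an affine function plus a sum of hinges, absorbing the positive weights into the arguments. Let $A_+$ consist of these arguments and $\lceil K\rceil$ zeros.

Wherever at most $K$ arguments are positive, $S_K(A_+)$ equals the sum of the hinges. Fix $s$, and take the minimizer of (13) supplied by Lemmas 5 and 6. At most $8QB+2Q\iota\le4Qn\le K$ arguments are nonnegative there, so the two functions agree in a neighbourhood of it. After the sum of hinges is replaced by $S_K(A_+)$, this point is still a local minimizer, and hence a global one by convexity. Thus (13) survives the replacement, and we have an $N$-model.

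Its size is at most

$$
2\lceil K\rceil+(4WQB+2Q\iota)+P+1+2(n-1)\le\nu m+4nP\le m .
$$

Since $WQ\ge P/2$,

$$
N=P(4WQ^2)^B(2Q)^\iota\ge P^{\lfloor n/2\rfloor}Q^{\lceil n/2\rceil-1}.
$$

Here $P/q$ and $Q/\kappa$ are bounded below by positive constants depending only on $\nu_0$.

*Second model, for $q\ge7\kappa$.* Use $L=\lceil n/2\rceil-1$ simple stages, with $Q=P=\lfloor q/(7\kappa)\rfloor$. If $n=2$, let $X=[0,1]$ and let $A_+$ consist of $\lceil K\rceil$ zeros.

Suppose $n\ge3$. The $2P$ break lines of $F$ do not cross in the interior of $[0,P]\times[0,1/2]$. Therefore each $\Phi_j$ is, on $[0,1]^2$, the maximum of at most $2P+1$ affine pieces. For $j<L$, replace $\Phi_j$ in $\Phi$ by a new variable $r_j$, constrained to lie above all these pieces and below a large constant. These variables enter the affine part $\phi_0$. For the last stage, let $A_+$ contain each piece of $\Phi_L$ exactly $\lceil K\rceil$ times. Then $S_K(A_+)=K\Phi_L$, and we scale the list to give $\Phi_L$ its weight in $\Phi$.

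There are $2L$ variables. If $n$ is even, add an unused variable in $[0,1]$, so that there are $n-1$ in all. Let $X$ be defined by all the stated constraints. By (13), this is an $N$-model. For every $n\ge2$, we have $N\ge P^{\lceil n/2\rceil}$, and the size is at most

$$
\lceil K\rceil(2P+2)+P+1+L(2P+1)+2(n-1)\le7n\kappa P\le m .
$$

*Conclusion.* Apply Lemma 4. If $K\ge4n$, the first model gives the first term of the maximum. The second term is given by the second model when $q\ge7\kappa$, and is at most $7^n$ otherwise. If $K<4n$, then $\kappa<9$, so the second model is available once $C_0\ge63$. In that case the first term is at most $9^n$ times the second. Decreasing $c_0$ covers all cases. ∎

*Proof of Proposition 4.* Use $n$ simple stages with $Q=P=\lfloor\bar m/(6n)\rfloor$, and put $N=P(2P)^n$. In (13), replace $s_n^2$ by $(2\psi(Ps_n)+Ps_n)/P^2$. By (11), the minimum changes by at most $N^{-2}/4$. The function is now an affine function plus $2nP+P$ hinges, in the $n+1$ variables $s_0,\dots,s_n$. We turn $s_1$ and $s_3$ into the two class thresholds.

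No hinge involves both $s_1$ and $s_3$. To the argument of every hinge that involves neither, add $-\varepsilon s_1$, with a rational $\varepsilon>0$ so small that the total error stays below $N^{-2}$. Then add the penalties $\Lambda([-s_j]^++[s_j-1]^+)$ for $j=1,3$, where the integer $\Lambda$ exceeds the Lipschitz constant of the function. Minimizing over $(s_1,s_3)\in\mathbb R^2$ is now the same as minimizing over $[0,1]^2$, and the function tends to infinity as $|s_1|$ or $|s_3|$ does.

Let $x=(s_0,s_2,s_4,s_5,\dots,s_n)$ range over $X=[0,1]^{n-1}$. Using $[a]^+=a+[-a]^+$, make the coefficient of $s_1$ or $s_3$ negative in every hinge. The function takes the form

$$
\phi_0(x)+\sum_{j\in\{1,3\}}\Big(c_js_j+\sum_{i\in I_j}p_i\,[f_i(x)-s_j]^+\Big),
$$

with $\phi_0$ and $f_i$ affine, $c_j$ rational, and $p_i>0$ rational. Growth at infinity gives $0<c_j<\sum_{i\in I_j}p_i$.

Choose a positive integer $K$ such that all the numbers $Kp_i/c_j$, $i\in I_j$, are integers. For each $j\in\{1,3\}$, form a list containing $c_jf_i$ exactly $Kp_i/c_j$ times for every $i\in I_j$. This list has more than $K$ members. Substituting $t=c_js_j$ shows that the minimum of the $j$th bracket over $s_j$ is $1/K$ times $S_K$ of this list. The two lists thus form an $N$-model.

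To obtain the prescribed ν, add to each list $E$ copies of a constant that exceeds all members on $X$, and replace $K$ by $K+E$. On $X$, this changes each of the two sums only by a constant. The size grows by $2E$, while $m=2(K+E)/\nu$ grows by $2E/\nu$. Since $\nu<1$ is rational, $E$ can be chosen so that $m$ is an integer at least equal to the size.

Lemma 4 now gives a training set with at most

$$
2nP+P+4+2+2(n-1)\le6nP\le\bar m
$$

distinct examples. It forces $N/5\ge P^{n+1}\ge(\bar m/(12n))^{n+1}$ LPs. ∎

The same training sets are slow for the update $w_{k+1}=\gamma w_k+(1-\gamma)\bar w$ of [8], for every $\gamma\in(0,1)$, if it starts in the direction $\omega(0,\zeta)$ with $(0,\zeta)\in X$. Indeed, $w_{k+1}$ stays in the convex cone $\mathcal C$, and $s_{k+1}$ lies between $s_k$ and $\bar s$. By (10), at least $(N-3)/5$ LPs are solved before $\bar w$ can be parallel to $w_k$.

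## 5 Concluding Remarks

Under (A), we have determined the worst-case number of LPs of the modified algorithm, up to factors $2^{O(n)}$, in two settings: when $\nu m=O(n)$ and $m$ is at least a large constant times $n$, and in terms of the number of distinct examples, under the hypotheses of Proposition 4. In the second setting the total sample size is not controlled. The sampled algorithm needs only about the square root of these numbers in expectation, and its local optimality does not depend on degeneracy.

Two questions remain open. First, when $\nu m$ is much larger than $n$, the bounds in terms of $m$ still differ. Apart from $2^{O(n)}$, the gap is a factor of at most $\kappa^2$ for even $n$ and $q\kappa$ for odd $n$. Second, our lower bounds apply to the successive LP methods of [8, 12] and not to every algorithm, so we do not know whether $\sqrt U$ can be improved.
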